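\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\err}{\bm{\epsilon}}
\newcommand{\FM}{\mathrm{FM}}

\title{Convergence of randomized forward mode gradient descent\\
by the Pythagorean theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent with the randomized forward mode gradient (RFG) needs one
directional derivative, or one difference quotient, per iteration. Shukla and
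Shin proved that on quadratic functions its mean squared error decays linearly
to an explicit floor, at a rate that favors directions of small kurtosis. We
give a simpler proof, with the same hypotheses and constants. After one step the
error is a sum of three vectors: a part of the old error, the complementary part
of the error of an exact gradient step, and the truncation error. The moment
hypotheses make these vectors orthogonal in $L^2$, and the Pythagorean theorem
then gives both the rate and the floor.
\end{abstract}

\section{Introduction}
In many optimization problems a directional derivative is much cheaper in memory
than a gradient. Forward mode automatic differentiation supplies one in a single
pass, and two function values supply an approximation. Multiplying the result by
the direction, drawn at random, gives the forward gradient of \cite{baydin}.
Shukla and Shin \cite{SS} allow a general distribution of directions and call
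the estimator the randomized forward mode gradient (RFG).

Their main convergence result, \cite[Theorem~4.6]{SS}, concerns RFG-based
gradient descent (GD) for least squares. It is the theorem behind both the
dimension penalty and the ranking of convergence rates by kurtosis in that
paper. Its rate can be written as
\[
  r=(1-p)\cdot 1+p\cdot\rho^2,
\]
where $\rho$ is the contraction factor of exact GD and $p$ depends only on the
distribution of the directions. This is the rate of a method that takes an exact
gradient step with probability $p$ and otherwise stays where it is.

This note turns that reading into the proof. For a random direction $\bz$, a
suitable multiple $P$ of $\bz\bz^\top$ satisfies $\E[P^2]=\E[P]=pI$. Although
$P$ is in general not a projection, this relation makes the vectors $(I-P)\bu$
and $P\bv$ orthogonal in $L^2$ for all fixed $\bu,\bv$. An RFG step is a sum of
two such vectors and a truncation error orthogonal to both. The complete
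argument consists of \eqref{eq:P}, Lemma~\ref{lem:pyth} and the proof of
Theorem~\ref{thm:main}. It uses no result from the papers cited.

\medskip\noindent\textbf{Related work.}
The proof in \cite[Appendix~C]{SS} expands the second moment of the random
iteration matrix into a quadratic polynomial in the Hessian, completes the
square, passes to an eigenbasis and maximizes over the eigenvalues. For exact
directional derivatives and consistent systems, the same rate was obtained
earlier by Lorenz, Schneppe and Tondji \cite[Theorem~3.4 and Remark~3.5]{LST},
who derive the same polynomial and maximize it by convexity. A rate of this form
for gradient descent with unbiased quantization on strongly convex functions is
due to Khirirat, Feyzmahdavian and Johansson \cite[Theorem~4.1]{KFJ}. These two
results do not include the truncation error. For Gaussian directions, its
additive contribution to the covariance recursion is also noted in
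\cite[Appendix~B.1]{song}.

The proofs in \cite{SS,LST,KFJ} all expand the squared error in powers of the
learning rate, and must then weigh a negative first-order term against a
positive second-order term. That step is absent here, because our decomposition
has no cross terms. The one-step identity we reach is necessarily equivalent to
the completed square in \cite{SS}, both being exact. The simplification is that
it can be read off from the update, and that the only estimate left is the
contraction of deterministic GD.

The splitting $(I-P)\bu+P\bv$ is a known device when $P$ is a true projection.
It underlies the analysis of random block-coordinate fixed point iterations
\cite{IBCH,CP}, where rates of the form $1-p+p\rho^2$ appear, and it is explicit
in the analysis of gradient sketching \cite[Lemma~A.3]{SEGA}. The normalization
of $P$ corresponds to the damping of unbiased compressors in \cite{DIANA,CR},
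and an inequality version of Lemma~\ref{lem:pyth} with $\bxi=0$ is standard for
the control variates of that literature. Our contribution is to observe that the
RFG iterate itself has this form, and that the remaining hypotheses of \cite{SS}
make the truncation error a third orthogonal summand.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:moment} contains the
orthogonality lemma and section~\ref{sec:conv} the convergence theorem.
Section~\ref{sec:examples} specializes the result to particular distributions
and shows that the bound can be attained. The separate heavy ball identity of
\cite{SS} is not reproved here; Appendix~\ref{app:phb} shows that it needs a
stronger hypothesis than the one stated there.

\section{Preliminaries on the RFG}\label{sec:prelim}
Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm it induces.
For a differentiable $f:\R^d\to\R$ and a random vector $\bz\in\R^d$, the RFG is
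\[
  \nabla^{\FM}_{\bz,h}f(\bx)=\frac{f(\bx+h\bz)-f(\bx)}{h}\,\bz\quad(h>0),
  \qquad
  \nabla^{\FM}_{\bz,0}f(\bx)=\bz\bz^\top\nabla f(\bx).
\]
Given a point $\bx^{(0)}$, a learning rate $\eta$ and independent copies
$\bz_0,\bz_1,\dots$ of $\bz$, RFG-based GD is the iteration
\begin{equation}\label{eq:gd}
  \bx^{(k+1)}=\bx^{(k)}-\eta\,\nabla^{\FM}_{\bz_k,h}f(\bx^{(k)}).
\end{equation}
The following condition from \cite[Theorem~4.6]{SS} is in force from now on. It
requires neither symmetry of $\bz$ nor independence of its components.

\begin{assumption}\label{ass:iso}
There are $\beta,\gamma_d>0$ such that $\E[\bz\bz^\top]=\beta^2I$ and
$\E[\|\bz\|^2\bz\bz^\top]=\gamma_dI$.
\end{assumption}

\section{Second-moment analysis by orthogonality}\label{sec:moment}
Put $P=(\beta^2/\gamma_d)\,\bz\bz^\top$ and $p=\beta^4/\gamma_d$. Since
$(\bz\bz^\top)^2=\|\bz\|^2\bz\bz^\top$, Assumption~\ref{ass:iso} gives
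\begin{equation}\label{eq:P}
  \E[P]=\E[P^2]=pI,
  \qquad\text{and hence}\qquad
  \E[(I-P)^2]=(1-p)I.
\end{equation}
The last matrix is positive semidefinite, so $0<p\le1$.

\begin{lemma}\label{lem:pyth}
Let $\bxi$ be a square-integrable random vector with $\E[\bxi]=\E[P\bxi]=0$.
Then, for all $\bu,\bv\in\R^d$,
\[
  \E\big[\|(I-P)\bu+P\bv+\bxi\|^2\big]
  =(1-p)\|\bu\|^2+p\|\bv\|^2+\E[\|\bxi\|^2].
\]
\end{lemma}
\begin{proof}
As $P$ is symmetric, the pairwise $L^2$ inner products of the three summands are
$\bu^\top\E[P-P^2]\bv$, $\bu^\top\E[\bxi-P\bxi]$ and $\bv^\top\E[P\bxi]$, all of
which vanish. The squared $L^2$ norms therefore add, and \eqref{eq:P} gives the
first two.
\end{proof}

\section{Convergence analysis for least squares}\label{sec:conv}
Let $A\in\R^{m\times d}$ have full column rank, let $b\in\R^m$, and let
\begin{equation}\label{eq:f}
  f(\bx)=\tfrac12\|A\bx-b\|^2,\qquad \bx^*=(A^\top A)^{-1}A^\top b.
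\end{equation}
Write $\lambda_{\min},\lambda_{\max}$ for the extreme eigenvalues of $A^\top A$,
and set
\[
  \kappa_A=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad
  \tau=\frac{2}{\lambda_{\max}+\lambda_{\min}},\qquad
  \rho=\frac{\kappa_A-1}{\kappa_A+1}.
\]
Replacing the factor $1-r^k$ below by $1$ gives exactly \cite[Theorem~4.6]{SS}.

\begin{theorem}\label{thm:main}
Let $f$ be given by \eqref{eq:f} and let $h\ge0$. Suppose that $\bz$ satisfies
Assumption~\ref{ass:iso} and
\begin{equation}\label{eq:odd}
  \E[\|A\bz\|^2\bz]=0,\qquad \E[\|A\bz\|^2\|\bz\|^2\bz]=0.
\end{equation}
Then the iterates \eqref{eq:gd} with $\eta=\tau\beta^2/\gamma_d$ satisfy, for
every $k\ge1$,
\begin{equation}\label{eq:bound}
  \E[\|\bx^{(k)}-\bx^*\|^2]\le r^k\|\bx^{(0)}-\bx^*\|^2+(1-r^k)\,C,
\end{equation}
where
\[
  r=1-\frac{\beta^4}{\gamma_d}(1-\rho^2),\qquad
  C=\frac{h^2}{4}\,\frac{\tau^2\,\E[\|A\bz\|^4\|\bz\|^2]}{\gamma_d(1-\rho^2)},
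\]
and $C$ is understood to be $0$ when $h=0$.
\end{theorem}

\begin{proof}
We have $r=1-p+p\rho^2\in[0,1)$, and we may assume $C<\infty$. Let
\[
  T=I-\tau A^\top A,\qquad \bxi=-\tfrac{\eta h}{2}\|A\bz\|^2\bz .
\]
The symmetric matrix $T$ has its eigenvalues between
$1-\tau\lambda_{\max}=-\rho$ and $1-\tau\lambda_{\min}=\rho$, so $\|T\|=\rho$.
By \eqref{eq:odd}, $\E[\bxi]=\E[P\bxi]=0$. Since $\eta^2=p\tau^2/\gamma_d$, we
also have $\E[\|\bxi\|^2]=(1-r)C$.

At a point $\bx=\bx^*+\err$ the RFG equals
$\bz\bz^\top A^\top A\err+\frac h2\|A\bz\|^2\bz$, and $\eta\bz\bz^\top=\tau P$.
One step therefore turns the error $\err$ into
\[
  \err^+=\err-\tau PA^\top A\err+\bxi=(I-P)\err+PT\err+\bxi .
\]
By Lemma~\ref{lem:pyth},
\begin{equation}\label{eq:step}
  \E[\|\err^+\|^2]=(1-p)\|\err\|^2+p\|T\err\|^2+\E[\|\bxi\|^2]
  \le r\|\err\|^2+(1-r)C .
\end{equation}
As $\bz_k$ is independent of $\bx^{(k)}$, this applies at step $k$ conditionally
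on $\bx^{(k)}$, and \eqref{eq:bound} follows by induction.
\end{proof}

\begin{remark}\label{rmk:eta}
The equality in \eqref{eq:step} does not use the value of $\tau$. It holds for
every $\eta$, with $T=I-(\eta\gamma_d/\beta^2)A^\top A$. At $h=0$ the worst-case
one-step factor is thus exactly $1-p+p\|T\|^2$. Minimizing it is the same as
tuning exact GD, which explains the learning rate in Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}\label{rmk:p}
Taking traces in Assumption~\ref{ass:iso} gives $\E[\|\bz\|^2]=d\beta^2$ and
$\E[\|\bz\|^4]=d\gamma_d$. Hence
\begin{equation}\label{eq:var}
  \frac1p=d+\frac{\operatorname{Var}[\|\bz\|^2]}{d\beta^4}.
\end{equation}
Among all distributions covered by the theorem, $r$ is therefore smallest
precisely when $\bz$ has constant length. In that case $P$ is the orthogonal
projection onto the line through $\bz$.
\end{remark}

\section{Examples}\label{sec:examples}
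We now recover the conclusions of \cite{SS} on the choice of distribution and
examine the sharpness of the bound.

\subsection{Independent components}
Let the components of $\bz$ be i.i.d.\ with vanishing first, third and fifth
moments, variance $\sigma^2>0$, kurtosis $\kappa_4$ and finite sixth moment.
Consider the off-diagonal entries of $\bz\bz^\top$ and $\|\bz\|^2\bz\bz^\top$,
and the entries of the two vectors in \eqref{eq:odd}. Each is a combination of
monomials in which some component has exponent $1$, $3$ or $5$, so each has mean
zero. The diagonal entries of either matrix have a common mean by
exchangeability. Thus Theorem~\ref{thm:main} applies. Here $\beta=\sigma$ and
$\operatorname{Var}[\|\bz\|^2]=d\sigma^4(\kappa_4-1)$, so \eqref{eq:var} gives
\[
  p=\frac1{d+\kappa_4-1},\qquad r=1-\frac{1-\rho^2}{d+\kappa_4-1}.
\]
The best rate in this class belongs to the symmetric Bernoulli distribution,
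which has $\kappa_4=1$.

Lemma~\ref{lem:pyth} also yields the optimal variance of the estimator. Taking
$\bu=\nabla f(\bx)$, $\bv=(1-\sigma^2/p)\nabla f(\bx)$ and $\bxi=0$, we obtain,
for any differentiable $f$,
\[
  \E\big[\|\nabla f(\bx)-\nabla^{\FM}_{\bz,0}f(\bx)\|^2\big]
  =\big(1-p+p(1-\sigma^2/p)^2\big)\|\nabla f(\bx)\|^2 .
\]
For fixed $\kappa_4$ the coefficient is least at $\sigma^2=p$, where it equals
$1-p$. This is \cite[Remark~3.9]{SS}.

\subsection{Coordinate directions}
Let $\bz$ be uniform on $\{\pm\alpha\bm e_i\}_{i=1}^d$ with $\alpha>0$. Then
$\beta^2=\alpha^2/d$, $\gamma_d=\alpha^4/d$ and $p=1/d$, while \eqref{eq:odd}
holds by symmetry. The decomposition in the proof has a literal meaning here: at
$h=0$, one random coordinate of $\err$ is replaced by the corresponding
coordinate of $T\err$.

\subsection{A case of equality}
Suppose that every eigenvalue of $A^\top A$ equals $\lambda_{\min}$ or
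$\lambda_{\max}$, as always happens for $d\le2$. Then $\|T\err\|=\rho\|\err\|$
for all $\err$, and the single inequality in \eqref{eq:step} is an equality. So
\eqref{eq:bound} is an equality for every $k$, every $h$, every starting point
and every admissible distribution.

\section{Summary}
The moment hypotheses in the convergence theorem of Shukla and Shin are
orthogonality relations. The even ones separate the part of the error that a
step leaves alone from the part on which it acts as exact GD. The odd ones
separate both parts from the truncation error. The theorem then follows from the
Pythagorean theorem and the contraction of exact GD, and the same identity
accounts for the learning rate, the role of the kurtosis and a case of equality.

\appendix
\section{On the heavy ball identity}\label{app:phb}
Write $\err_k=\bx^{(k)}-\bx^*$. For the heavy ball method,
\cite[Theorem~4.8]{SS} expresses $\E[\|\err_k\|^2+\|\err_{k-1}\|^2]$ as a
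quadratic form in $(\err_0,\err_{-1})$ plus a constant, hence as an even
function of the initial errors. At zero momentum the method is \eqref{eq:gd},
and the hypotheses of that theorem follow from Assumption~\ref{ass:iso} and
\eqref{eq:odd}. The next example shows that they do not suffice when $h>0$.

Take $A=\operatorname{diag}(\sqrt3,1)$, $\eta=1/3$ and
$\bz=(\cos\theta,\sin\theta)$, with $\theta$ uniform on the five multiples of
$2\pi/5$. Then $\cos n\theta$ and $\sin n\theta$ have mean zero for
$1\le n\le4$, while $\cos5\theta=1$. Since $\|A\bz\|^2=2+\cos2\theta$,
Assumption~\ref{ass:iso} and \eqref{eq:odd} hold, with
$\beta^2=\gamma_d=p=1/2$. Let $\err_0=\err_{-1}=(t,0)$. Remark~\ref{rmk:eta},
with $T=\operatorname{diag}(0,2/3)$, gives
\[
  \E[\|\err_1\|^2]=\tfrac12t^2+\E[\|\bxi\|^2],\qquad
  \E[\|\err_2\|^2]=\tfrac12\E[\|\err_1\|^2]+\tfrac29\E[y^2]+\E[\|\bxi\|^2],
\]
where $y=-\big(t\cos\theta+\frac h6(2+\cos2\theta)\big)\sin\theta$ is the second
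coordinate of $\err_1$. The coefficient of $t$ in $\E[y^2]$ is
\[
  \tfrac h3\,\E[\cos\theta\sin^2\theta\,(2+\cos2\theta)]
  =\tfrac h{12}\,\E[(\cos\theta-\cos3\theta)(2+\cos2\theta)]=-\tfrac h{24}.
\]
Thus $\E[\|\err_2\|^2+\|\err_1\|^2]$ is not even in $t$. This obstruction
disappears if $h=0$ or if $\bz$ and $-\bz$ have the same distribution. It has no
bearing on Theorem~\ref{thm:main}.

\begin{thebibliography}{99}
\bibitem{baydin}
A.~G. Baydin, B.~A. Pearlmutter, D.~Syme, F.~Wood, and P.~Torr,
\emph{Gradients without backpropagation}, arXiv:2202.08587, 2022.

\bibitem{CP}
P.~L. Combettes and J.-C. Pesquet,
\emph{Stochastic quasi-Fej\'er block-coordinate fixed point iterations with
random sweeping II: mean-square and linear convergence}, arXiv:1704.08083, 2017.

\bibitem{CR}
L.~Condat and P.~Richt\'arik,
\emph{RandProx: primal--dual optimization algorithms with randomized proximal
updates}, arXiv:2207.12891, 2022.

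\bibitem{SEGA}
F.~Hanzely, K.~Mishchenko, and P.~Richt\'arik,
\emph{SEGA: variance reduction via gradient sketching}, arXiv:1809.03054, 2018.

\bibitem{DIANA}
S.~Horv\'ath, D.~Kovalev, K.~Mishchenko, S.~Stich, and P.~Richt\'arik,
\emph{Stochastic distributed learning with gradient quantization and variance
reduction}, arXiv:1904.05115, 2019.

\bibitem{IBCH}
F.~Iutzeler, P.~Bianchi, P.~Ciblat, and W.~Hachem,
\emph{Asynchronous distributed optimization using a randomized alternating
direction method of multipliers}, arXiv:1303.2837, 2013.

\bibitem{KFJ}
S.~Khirirat, H.~R. Feyzmahdavian, and M.~Johansson,
\emph{Distributed learning with compressed gradients}, arXiv:1806.06573, 2018.

\bibitem{LST}
D.~A. Lorenz, F.~Schneppe, and L.~Tondji,
\emph{Linearly convergent adjoint free solution of least squares problems by
random descent}, arXiv:2306.01946, 2023.

\bibitem{SS}
K.~Shukla and Y.~Shin,
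\emph{Randomized forward mode of automatic differentiation for optimization
algorithms}, arXiv:2310.14168, 2023.

\bibitem{song}
M.~Song, L.~Zhang, B.~Li, N.~He, M.~Muehlebach, and S.~Oh,
\emph{Zeroth-order optimization at the edge of stability}, arXiv:2604.14669,
2026.
\end{thebibliography}
\end{document}
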